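# A Short Convergence Proof for a Corrected Smoothing Conjugate Gradient Method for Nonsmooth Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chu, Du and Su stated a global convergence theorem for a smoothing conjugate gradient method, assuming bounded level sets and Lipschitz gradients. We show by an explicit example that the theorem is false as printed. We then prove its full conclusion for every infinite sequence of iterates, once the conjugate parameter is set to zero whenever its denominator is not positive. The same proof covers the unchanged method under a sign condition which the original argument takes for granted. Only the Lipschitz assumption is used. The proof needs no lower estimate of the step size, no Zoutendijk condition and no divergent series.

**Keywords:** smoothing Fischer-Burmeister function; Dai-Yuan method; Armijo-type line search; global convergence; counterexample

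## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz continuous. The nonsmooth complementarity problem asks for $x\in R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Chu, Du and Su [1] treat it by combining a smoothing scheme (see [2]), the Dai-Yuan conjugate gradient direction [3] and an Armijo-type line search (see [4]).

**Definition 1** (see [2]). A map $\tilde F(x,\mu)$ is a smoothing function of $F$ if it is continuously differentiable in $x$ for each $\mu>0$ and tends to $F(x)$ as $\mu\downarrow0$ for each $x$.

With the smoothed Fischer-Burmeister function $\varphi_\mu(a,b)=\sqrt{a^2+b^2+\mu}-a-b$, put

$$\Psi_\mu(x)=\frac12\sum_{i=1}^n\varphi_\mu\big(x_i,\tilde F_i(x,\mu)\big)^2,\qquad \Psi(x)=\frac12\sum_{i=1}^n\varphi_0\big(x_i,F_i(x)\big)^2 .$$

The zeros of $\Psi$ are the solutions of Problem (1). For $\mu>0$, the function $\Psi_\mu$ is nonnegative and continuously differentiable. Theorem 1 of [1] asserts that, under Assumption 1 below, every infinite sequence generated by the method satisfies

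$$\lim_{k\to\infty}\mu_k=0,\qquad \liminf_{k\to\infty}\|\nabla\Psi_{\mu_{k-1}}(x_k)\|=0. \tag{2}$$

This assertion is false (Example 1), so it has no proof at its printed strength. The gap is in Lemma 2 of [1], whose proof treats the conjugate parameter as positive at trial steps. For a nonconvex function it can be negative. We prove Equation (2) for the unchanged method when this positivity holds, and with no extra hypothesis when the parameter is replaced by its positive part. That safeguard is a known one; see [5] for the Polak-Ribière-Polyak parameter and [6] for the Dai-Yuan parameter.

The shortest earlier argument we know is that of Dai and Yuan [3], which is followed in [1] and [7]. Write $g_k$ for the gradient, $d_k$ for the direction and $u_k=d_k/|g_k^Td_k|$, and suppose that $\|g_k\|$ stays away from zero. That argument bounds the step size from below and deduces the Zoutendijk condition $\sum\|u_k\|^{-2}<\infty$. It then shows $\|u_k\|^2=O(k)$ and compares with the harmonic series. The closest work to ours is by Lucambio Pérez and Prudente [8, Theorem 4.3]. They control the directions through the finite total decrease of the objective and a convergent product, as we do. Their recursion keeps an additive constant, so they too finish with linear growth and the Zoutendijk condition.

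We use the normalization and the basic identity of [3], but estimate the identity so that no additive constant appears. Then $u_k$ is *bounded*, and the textbook argument about the last rejected Armijo step [9, Section 1.2] finishes the proof by continuity alone.

Section 2 contains the method and the convergence proof. Section 3 gives the counterexample, and Section 4 concludes.

## 2. The Smoothing Conjugate Gradient Method and its Global Convergence

Write $g_k=\nabla\Psi_{\mu_{k-1}}(x_k)$, with $\mu_{-1}=\mu_0$. At iteration $k$, a trial step $\alpha>0$ gives a trial gradient and a trial direction

$$g=\nabla\Psi_{\mu_k}(x_k+\alpha d_k),\qquad d=-g+\beta d_k .$$

We consider two rules for $\beta$:

$$\beta^{DY}=\frac{\|g\|^2}{d_k^T(g-g_k)},\qquad 
\beta^{+}=\begin{cases}\beta^{DY},& d_k^T(g-g_k)>0,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

The trial step is accepted if $\beta$ is defined and

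$$\Psi_{\mu_k}(x_k+\alpha d_k)\le\Psi_{\mu_k}(x_k)+\delta\alpha\, g_k^Td_k, \tag{4}$$

$$g^Td\le-\sigma\|g\|^2. \tag{5}$$

**Algorithm 1.**

(S.0) Take $x_0\in R^n$, $\varepsilon,\mu_0,m>0$, $\delta,\eta,m_1\in(0,1)$ and $\sigma\in(0,1]$. Put $d_0=-g_0$ and $k=0$.

(S.1) Stop if $\Psi(x_k)\le\varepsilon$.

(S.2) Let $\alpha_k$ be the first accepted step among $1,\eta,\eta^2,\dots$. Put $x_{k+1}=x_k+\alpha_kd_k$, and let $d_{k+1}$ be the corresponding trial direction.

(S.3) Put $\mu_{k+1}=m_1\mu_k$ if $\|g_{k+1}\|<m\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.

(S.4) Increase $k$ by one and return to (S.1).

With $\beta=\beta^{DY}$, this is the algorithm of [1]. Its hypotheses are the following.

**Assumption 1.** For each $\mu\in(0,\mu_0]$ and each $c$:

(i) the level set $\{x:\Psi_\mu(x)\le c\}$ is bounded;

(ii) $\nabla\Psi_\mu$ is Lipschitz continuous on this set.

We never use (i). We use (ii) only in the form printed in [1], namely $\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|$, and only while $\mu_k$ is constant.

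**Lemma 1.** Let $g_k^Td_k<0$ and $u_k=d_k/|g_k^Td_k|$. For a trial step with $g\ne0$, put

$$\theta=(g-g_k)^Tu_k=1+g^Tu_k .$$

(i) Condition (5) means $0<\theta\le1/\sigma$ for $\beta^{DY}$, and $\theta\le 1/\sigma$ for $\beta^+$.

(ii) If Condition (5) holds, then $u=d/|g^Td|$ satisfies $\|u\|^2\le\|u_k\|^2+2|\theta|/\|g\|^2$.

**Proof** When the quotient $\beta^{DY}$ is used, $\theta\neq0$ and $d=-g+\|g\|^2u_k/\theta$. Hence

$$g^Td=-\|g\|^2/\theta, \tag{6}$$

so Condition (5) is equivalent to $0<\theta\le1/\sigma$. In that case $u=u_k-\theta g/\|g\|^2$, and

$$\|u\|^2=\|u_k\|^2+\frac{\theta(2-\theta)}{\|g\|^2}\le\|u_k\|^2+\frac{2\theta}{\|g\|^2}. \tag{7}$$

The remaining case is $\beta^+$ with $\theta\le0$. Then $d=-g$, so Condition (5) holds. Also $g^Tu_k\le-1$, so $\|u\|=1/\|g\|\le\|u_k\|$. ∎

The equality in Equation (7) is the identity of [3]. There $\theta(2-\theta)$ is bounded by $1$; here it is bounded by $2\theta$.

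**Theorem 1.** Let Assumption 1(ii) hold, and let Algorithm 1 generate an infinite sequence. Then Equation (2) holds in each of the following cases.

(a) $\beta=\beta^+$.

(b) $\beta=\beta^{DY}$, and for infinitely many $k$ either $\alpha_k=1$ or the denominator in Equation (3) is positive at the last rejected step $\alpha_k/\eta$.

**Proof** If (S.3) reduces $\mu_k$ infinitely often, then $\mu_k\to0$ and $\|g_{k+1}\|<m\mu_k$ at each reduction, which gives Equation (2).

Suppose it does not. Then there are $N\geq1$ and $\bar\mu>0$ such that $\mu_{k-1}=\bar\mu$ and $\|g_k\|\ge\gamma:=m\bar\mu$ for all $k\ge N$. We consider only these $k$. Condition (5) gives $-g_k^Td_k\ge\sigma\gamma^2$. Put

$$f=\Psi_{\bar\mu},\qquad t_k=\alpha_k|g_k^Td_k|,\qquad \theta_k(z)=(\nabla f(z)-g_k)^Tu_k .$$

Then $x_{k+1}=x_k+t_ku_k$, and Condition (4) reads $f(x_{k+1})\le f(x_k)-\delta t_k$. So the iterates stay in one level set of $f$, and $\sum t_k<\infty$ because $f\ge0$.

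*The vectors $u_k$ are bounded.* Assumption 1(ii) gives $|\theta_k(x_{k+1})|\le Lt_k\|u_k\|^2$. By Lemma 1(ii),

$$\|u_{k+1}\|^2\le\Big(1+\frac{2L}{\gamma^2}\,t_k\Big)\|u_k\|^2. \tag{8}$$

Hence $\|u_k\|^2\le\|u_N\|^2\exp\big(2L\gamma^{-2}\sum_{j\geq N} t_j\big)$ for all $k\geq N$.

*The last rejected step was acceptable.* Since $\sum t_k\|u_k\|<\infty$, the iterates converge to a point $x^*$. Also $\alpha_k\le t_k/(\sigma\gamma^2)\to0$, so for large $k$ the step $\alpha_k/\eta$ was tried and rejected. Its trial point $z_k=x_k+(t_k/\eta)u_k$ tends to $x^*$ as well. As $\nabla f$ is continuous at $x^*$ and $u_k$ is bounded, for large $k$ we have

$$|\theta_k(z)|\le1-\delta\quad\text{for all } z \text{ in the segment } [x_k,z_k].$$

In particular, $\nabla f(z_k)\ne0$. By the mean value theorem, for some $\xi$ in the segment,

$$f(z_k)-f(x_k)=\frac{t_k}{\eta}\big(\theta_k(\xi)-1\big)\le-\delta\,\frac{t_k}{\eta}.$$

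So the rejected step satisfies Condition (4). Moreover, $\theta_k(z_k)<1\le1/\sigma$. By Lemma 1(i), the step also satisfies Condition (5), for all large $k$ in case (a) and for infinitely many $k$ in case (b). This contradicts its rejection. ∎

**Remark 1.** Theorem 1(b) requires less than the positivity at all trial steps used in [1]. The proof also covers every infinite run that satisfies the step-size bound $\alpha_k\ge\omega|g_k^Td_k|/\|d_k\|^2$, $\omega>0$, claimed in Lemma 2 of [1]. That bound says $t_k\|u_k\|^2\ge\omega$, which is impossible when $t_k\to0$ and $u_k$ is bounded.

**Remark 2.** If every $\Psi_\mu$ is convex, the unchanged method needs no sign hypothesis. In the proof, $\theta_k$ is then nondecreasing along the search ray. Hence $\theta_k(z_k)\ge\theta_k(x_{k+1})>0$ by Lemma 1(i), and case (b) applies.

**Remark 3.** Like the statement in [1], Theorem 1 concerns infinite sequences. With $\beta^+$, the line search terminates whenever $g_k=\nabla\Psi_{\mu_k}(x_k)$ and $g_k^Td_k<0$, since then $\theta\to0$ as $\alpha\to0$. Just after a reduction of $\mu$, this situation can be restored by resetting $g_k=\nabla\Psi_{\mu_k}(x_k)$ and $d_k=-g_k$. (If this gradient is zero, the unit step is accepted.) Such resets do not affect the proof.

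## 3. A Counterexample

We now show that the extra hypothesis in Theorem 1(b) cannot be dropped. We take parameter values used in the experiments of [1]:

$$\sigma=10^{-2},\quad \delta=10^{-3},\quad \eta=0.4,\quad m=1.5,\quad m_1=0.5,\quad \mu_0=0.2,\quad \varepsilon=10^{-4}.$$

**Example 1.** Let $n=1$ and $f(x)=10+\int_1^xp(s)\,ds$, where

$$p(x)=\begin{cases}x-2,&x\le1,\\ -1/x,&1\le x\le 8/3,\\ -3/8-(x-8/3),&8/3\le x\le4,\\ -41/24+300(x-4),&x\ge4.\end{cases}$$

The function $p$ is Lipschitz continuous on $R$ with constant $300$, and $f(x)\to\infty$ as $|x|\to\infty$. Since $p<0$ on $(-\infty,1]$, $p\ge-2$ on $[1,5]$ and $p>0$ on $[5,\infty)$, we have $f\ge2$. For $x\le1$ we have $2f(x)=19+(2-x)^2$. Thus $q(x)=x+\sqrt{2f(x)}$ is positive and continuously differentiable on $R$. Define

$$\tilde F(x,\mu)=\frac{x^2+\mu-q(x)^2}{2q(x)},\qquad F(x)=\tilde F(x,0).$$

Then $F$ is continuously differentiable, and $\tilde F$ is a smoothing function of $F$. For $\mu\ge0$ we have $\tilde F+q>0$ and $(\tilde F+q)^2=x^2+\tilde F^2+\mu$. Therefore $\varphi_\mu(x,\tilde F)=q-x=\sqrt{2f}$, that is,

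$$\Psi_\mu=\Psi=f\qquad\text{for every }\mu>0 .$$

So Assumption 1 holds, with one Lipschitz constant for all points and all values of $\mu$. The stopping test is never met, because $f\ge2$. (This instance of Problem (1) has no solution. The theorem in [1] does not assume one, and $f$ does have a stationary point, $4+41/7200$.)

**Proposition 1.** For Example 1 with $x_0=1$ and $\beta=\beta^{DY}$, Algorithm 1 generates the infinite sequence

$$x_k=\frac83-\frac53\eta^k,\qquad \mu_k=0.2,\qquad d_0=1,\qquad d_k=\eta^{1-k}\quad(k\ge1). \tag{9}$$

Hence $|g_k|\to3/8$, and both assertions in Equation (2) fail.

**Proof** The formulas hold for $k=0$; suppose that they hold for $k$. Then $g_k=-1/x_k$ and $u_k=x_k$, so $\theta=1+x_kp(z)$ at a trial point $z$. By Lemma 1(i), when $p(z)\neq0$, Condition (5) means $0<\theta\le100$.

The trial points are $z=x_k+\eta^j$, where $j$ increases through the integers from $0$ if $k=0$, and from $1-k$ if $k\ge1$. Values $j<k$ occur only for $k\ge1$, and then $2\le x_k<8/3$.

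If $j<0$, then $z\ge4.5$ and $p(z)>100$. So $\theta>100$, and the step is rejected.

If $0\le j<k$, then $z<4$ and $z-\frac83\ge\eta^{k-1}-\frac53\eta^k=\frac56\eta^k$. Thus

$$-x_kp(z)\ge x_k\Big(\frac38+\frac56\eta^k\Big)=1-\frac58\eta^k+\frac56x_k\eta^k>1 .$$

So $\theta<0$, and the step is rejected.

If $j=k$, then $z=\frac83-\frac53\eta^{k+1}$ and $\theta=1-x_k/z\in(0,1)$, so Condition (5) holds. Since $p\le-3/8$ on $[1,8/3]$,

$$f(z)-f(x_k)\le-\frac38\eta^k\le-\delta\,\frac{\eta^k}{x_k},$$

which is Condition (4). Hence $x_{k+1}=z$. Equation (6) gives

$$d_{k+1}=-\frac{p(z)}{\theta}=\frac1{z-x_k}=\eta^{-k}.$$

Finally, $|g_{k+1}|>3/8>0.3=m\mu_k$, so $\mu_{k+1}=\mu_k$. ∎

**Table 1.** The first iterations in Example 1.

| $k$ | $x_k$ | $g_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|
| 0 | 1 | $-1$ | 1 | 1 |
| 1 | 2 | $-1/2$ | 1 | 0.4 |
| 2 | 2.4 | $-5/12$ | 2.5 | 0.064 |
| 3 | 2.56 | $-25/64$ | 6.25 | 0.01024 |

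In this run $\alpha_k d_k^2/|g_kd_k|=x_k\eta^k\to0$, so Lemma 2 of [1] fails as well.

## 4. Conclusions

The convergence theorem of [1] does not hold as printed, because trial steps rejected for negative curvature can trap the iterates near a nonstationary point. Under the Lipschitz assumption alone, its conclusion holds for every infinite run once $\beta^{DY}$ is replaced by $\beta^+$. It also holds for the unchanged method under the sign condition of Theorem 1(b). Both results follow from one recursion, Equation (8), and the continuity of the gradient.
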